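# The Gain Required by Analog Neural Networks with Multilinear Objective Functions

Claude

*Autonomous unpublished manuscript*

***Abstract*—An analog neural network with a small generic bias finds a local minimum of a multilinear objective function over $\{0,1\}^n$, provided that its sigmoidal gain is large enough. In this paper, we ask how large the gain must be. We consider logistic neurons with unit time constants, and objective functions of fixed degree $d$ with integer coefficients of magnitude at most $M$. A gain is called adequate if almost every trajectory converges to a point that rounds to a local minimum. For $d\le3$ and a uniformly random bias, we show that with high probability every gain above a fixed polynomial in $n$ and $M$ is adequate. For $d=4$ this is false: for large $n$, there are objective functions with bounded coefficients for which a gain of $2^{\sqrt n/17}$ is inadequate for every bias in $[-1,1]^n$. For each $d\ge4$, and for $M$ between a suitable power of $n$ and $2^n$, the logarithm of the worst-case required gain is $n^{(d-3)/(d-2)}(\log M)^{1/(d-2)}$, up to factors depending only on $d$. The lower bounds exhibit spurious stable states, but do not estimate the size of their basins.**

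## I. Introduction

Hopfield [1] observed that the stable states of a network of graded neurons approach those of the corresponding two-state network as the gain of the neurons increases. Vidyasagar gave a detailed analysis of this limit in [2], and in [3] he extended it to multilinear objective functions of any degree. With logistic neurons and unit time constants, the network of [3] is

$$\dot u=-u-\nabla E(x)+b,\qquad x_i=g(\lambda u_i),\qquad g(s)=\frac1{1+e^{-s}}. \tag{1.1}$$

Here $E$ is the objective function, $\lambda$ is the gain, and $b$ is a constant bias vector. Theorem 3.2 of [3] states that, for almost all small $b$ and all sufficiently large gains, a generic trajectory ends near a local minimum of $E$ over $\{0,1\}^n$.

It is shown in [3] how small the bias should be: if $E$ is integer-valued, then $|b_i|<1$ is enough. No estimate is given for the gain, which the user is advised to raise until the network succeeds. Since the gain is a physical parameter of a circuit, it matters whether this process stops at a value polynomial in $n$ or at an exponential one.

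The difficulty is caused by *flat points*, at which the Hessian of $E$ along some face of the cube vanishes. For instance, let $E=(2x_1-1)(2x_2-1)(2x_3-1)$ and $b=0$. Then the center of the cube is an exponentially stable equilibrium at every gain. A single flat point traps the network only when the bias is very close to the gradient there, so a random bias will usually avoid it. But the cube has exponentially many faces, and together their flat points might cover every possible bias.

The objective of this paper is to determine the gains at which this can happen. The answer depends sharply on the degree $d$. For integer coefficients bounded by a sufficiently high fixed power of $n$, the worst-case required gain is as follows.

| Degree | Required gain |
|---|---|
| $d\le3$ | at most $n^{O(1)}$ |
| $d=4$ | $\exp\Theta\big(\sqrt{n\log n}\big)$ |
| fixed $d\ge4$ | $\exp\Theta\big(n^{(d-3)/(d-2)}(\log n)^{1/(d-2)}\big)$ |

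Thus cubic objective functions, although they do have flat points, behave like quadratic ones in this respect. The transition occurs at degree four.

Earlier work on finite gain has addressed different questions. Waugh, Marcus and Westervelt [4] computed how the expected number of attractors of a random associative memory varies with the gain. Atencia, Joya and Sandoval [5] studied the stability of the equilibria of a related higher-order network. We know of no earlier upper or lower bound on the gain needed in the theorem of [3].

Two ideas are borrowed from elsewhere. Covering near-critical values by small cubes is the basis of Sard's theorem and of its quantitative form due to Yomdin [6]. Applied to each face separately, it yields only a gain exponential in $n$. Our improvement comes from showing that integrality forces many faces to share the same covering cubes. In the lower bounds, binary neurons store the digits of a real input, as in the converter of Tank and Hopfield [7]. What is new there is a way of delivering exponentially small digits, with small integer weights, while keeping the Hessian negligible.

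Section II contains two general facts about (1.1). Section III states the main results and proves the upper bound. The lower bounds are proved in Section IV, with one construction deferred to Appendix A. Section V applies the results to satisfiability, Section VI concludes, and Appendix B poses an open problem.

As for notation, $|\cdot|$ denotes the largest magnitude of an entry of a vector or matrix, and $\log$ has base two. The set $\mathcal P(n,d,M)$ consists of the multilinear polynomials in $n$ variables, of degree at most $d$, with integer coefficients of magnitude at most $M$. We take $d\ge3$ and $M\ge1$ throughout; quadratics are included in the case $d=3$. A *local minimum* is a corner of the cube at which no single bit flip decreases $E$.

## II. Some General Results

Suppose $E\in\mathcal P(n,d,M)$, and put

$$K=M(n+1)^d. \tag{2.1}$$

The magnitudes of the coefficients of $E$ sum to at most $K$. Hence every partial derivative of $E$, of any order, is bounded by $K$ on $[0,1]^n$, and its values at $x$ and $x'$ differ by at most $nK|x-x'|$. The same holds for every *restriction* of $E$, that is, every polynomial obtained by setting some variables to zero or one. Note that $3n^2\le K$.

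By multilinearity, a corner $e$ is a local minimum if and only if

$$\partial_iE(e)\ge0\ \text{ when } e_i=0,\qquad \partial_iE(e)\le0\ \text{ when } e_i=1. \tag{2.2}$$

Let $H=\nabla^2E(x)$, and let $S$ be the diagonal matrix with entries $s_i=\lambda x_i(1-x_i)$. The Jacobian of (1.1) is $-I-HS$, which is similar to the symmetric matrix

$$-\big(I+S^{1/2}HS^{1/2}\big). \tag{2.3}$$

*Definition 2.1:* An equilibrium is *weakly stable* if (2.3) has no positive eigenvalue there.

*Proposition 2.1:* For every $b$, every $\lambda>0$, and almost every $u(0)$, the trajectory of (1.1) converges to a weakly stable equilibrium.

*Proof:* Trajectories are bounded, because $\nabla E$ is bounded on the cube. Regard

$$V=E(x)-b^tx+\lambda^{-1}\sum_i\big[x_i\ln x_i+(1-x_i)\ln(1-x_i)\big]$$

as an analytic function of $u$. Then $\nabla_uV=-S\dot u$. Along a bounded trajectory the $s_i$ stay between positive constants, so $\dot V\le-c\|\nabla_uV\|\,\|\dot u\|$ for some $c>0$, and $\dot V=0$ only if $\dot u=0$. A bounded curve with these properties converges, by the form of Łojasiewicz's theorem in [8]. Its limit is an equilibrium.

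For a diffeomorphism of $\mathbb R^n$, the set of points whose iterates converge to a fixed point having an eigenvalue of modulus greater than one has measure zero [9]. Apply this to the time-one map of (1.1). ∎

*Proposition 2.2:* Let $q\ge2$ be an integer, let $\rho=1/q$, and suppose $\lambda\ge2q^4$. Let $x$ be a weakly stable equilibrium, and suppose that the set of *undecided* neurons

$$U=\{i:\ \rho^2\le x_i\le1-\rho^2\}$$

is nonempty. Let $F$ be the restriction of $E$ obtained by rounding all the other neurons. Then $z=x_U$ satisfies

$$|\nabla F(z)-b_U|\le2K^2\rho^2,\qquad |\nabla^2F(z)|\le2K^2\rho^2. \tag{2.4}$$

*Proof:* For $i\in U$ we have $s_i\ge\lambda\rho^2/2\ge\rho^{-2}$. The diagonal of $H$ is zero, so the $2\times2$ principal minors of (2.3) give

$$|H_{ij}|\le(s_is_j)^{-1/2}\le\rho^2\qquad(i,j\in U).$$

Also, $|\partial_iE(x)-b_i|=|u_i|\le\lambda^{-1}\ln\rho^{-2}\le\rho^2$ for $i\in U$. Rounding the neurons outside $U$ changes each derivative by at most $K^2\rho^2$. ∎

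We can now define the quantity to be estimated.

*Definition 2.2:* A gain $\lambda$ is *adequate* for $(E,b)$ if, for almost every $u(0)$, the vector $x(t)$ converges to a point whose nearest corners are local minima of $E$. The *required gain* $\Lambda(n,d,M)$ is the infimum of the numbers $\lambda_0$ with the following property. For each $E\in\mathcal P(n,d,M)$, there is a set of biases occupying at least half of $[-1/2,1/2]^n$ for which every $\lambda\ge\lambda_0$ is adequate.

## III. Main Results

*Theorem 3.1:* Suppose $E\in\mathcal P(n,d,M)$ with $d\ge3$, and let $0<\epsilon\le1/2$ and $0<\eta<1$. Define

$$\Phi=8\,n^{(d-3)/(d-2)}(\log K)^{1/(d-2)},\qquad \lambda_0=\left(\frac{23K^52^\Phi}{\epsilon\eta}\right)^4. \tag{3.1}$$

Let $b$ be uniformly distributed on $[-\epsilon,\epsilon]^n$. Then, with probability at least $1-\eta$, the following holds for all $\lambda\ge\lambda_0$ simultaneously. Every weakly stable equilibrium $x$ of (1.1) satisfies $|x-e|\le K^{-10}$ for some local minimum $e$ of $E$. In particular, all these gains are adequate.

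*Theorem 3.2:* For each $d\ge4$ there are positive constants $a_d$, $c_d$ and $n_d$ with the following property. Let $n\ge n_d$, and suppose that one of the following holds:

1. $M\ge216$, and $\log\lambda^*=\sqrt n/17$.
2. $n^{a_d}\le M\le2^n$, and $\log\lambda^*=c_d\,n^{(d-3)/(d-2)}(\log M)^{1/(d-2)}$.

Then there is an $E\in\mathcal P(n,d,M)$ such that, for every $b\in[-1,1]^n$ and every $\lambda\in[n,\lambda^*]$, the network (1.1) has an exponentially stable equilibrium whose nearest corners differ from every local minimum of $E$ in at least $\lfloor n/4\rfloor$ coordinates.

*Corollary 3.3:* The required gain $\Lambda(n,3,M)$ is bounded by a polynomial in $n$ and $M$. For fixed $d\ge4$, large $n$, and $n^{a_d}\le M\le2^n$,

$$\log\Lambda(n,d,M)=\Theta\Big(n^{(d-3)/(d-2)}(\log M)^{1/(d-2)}\Big), \tag{3.2}$$

with constants depending only on $d$.

*Proof:* Take $\epsilon=\eta=1/2$ in Theorem 3.1. If $d=3$, then $2^\Phi=K^8$. In the range stated for $d\ge4$, we have both $\log K=O(\log M)$ and $\log K=O(n)$. The latter gives $\log\lambda_0=O(\Phi)$, and the former then gives the upper bound in (3.2). The lower bound follows from Theorem 3.2, because an exponentially stable equilibrium has an open basin. ∎

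*Remarks:*

1. The function $E$ in Theorem 3.2 depends on neither $b$ nor $\lambda$. Thus the lower bound applies even to a designer who chooses the bias in $[-1,1]^n$ with full knowledge of $E$. In the sense of (3.2), a random bias is as good as the best one.
2. In [3] the gain is restricted to a countable sequence, so that Sard's theorem can be applied. In Theorem 3.1 a single exceptional set serves for all gains above $\lambda_0$.
3. The exponent in (3.2) comes from balancing two limits. Keeping $k$ neurons undecided means cancelling $k$ biases, which takes on the order of $k\log\lambda$ bits. The other neurons hold at most $n$ bits. As we now show, only $O(k^{d-2}\log K)$ of these bits are useful for this purpose.

The proof of Theorem 3.1 rests on a covering estimate. Fix $E$, an integer $q\ge2$, and a nonempty set $U$ of $k$ neurons. Let $\mathcal B_U$ be the set of vectors $b_U$ that satisfy (2.4) for some restriction $F$ of $E$ to the variables in $U$ and some $z\in[0,1]^U$. This set is compact and does not depend on $\lambda$.

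*Proposition 3.4:* We have

$$\operatorname{vol}\mathcal B_U\le(18K^4\rho)^k\,\min\Big\{2^n,\ K^{2^dk^{d-2}}\Big\}. \tag{3.3}$$

*Proof:* Divide $[0,1]^U$ into $q^k$ closed cubical cells of side $\rho$, and fix one cell. It suffices to show that the vectors $b_U$ arising from points $z$ of this cell can be covered by $\min\{2^n,K^{2^dk^{d-2}}\}$ cubes of half-width $9K^4\rho^2$.

Suppose $F$, $z$ and $b_U$ satisfy (2.4). Throughout the cell, $|\nabla^2F|\le2K^2\rho^2+K^2\rho\le3K^2\rho$. Therefore

$$|b_U-\nabla F(z')|\le5K^3\rho^2\quad\text{for every }z'\text{ in the cell}. \tag{3.4}$$

There are at most $2^n$ restrictions $F$, so this gives the first covering.

For the second covering, we choose $z'$ so that $\nabla F(z')$ can be approximated without knowing all of $F$.

*Step 1: Choice of the point.* Let $A_{ij}$ be the affine Taylor approximation to $\partial_i\partial_jF$ at the lowest corner of the cell. Its error on the cell is at most $K^3\rho^2$. Hence the polytope

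$$\{z'\text{ in the cell}:\ |A_{ij}(z')|\le3K^3\rho^2\text{ for all }i<j\} \tag{3.5}$$

contains $z$. Let $z^*$ be one of its vertices. Then

$$|\nabla^2F(z^*)|\le4K^3\rho^2. \tag{3.6}$$

*Step 2: Elimination of the terms of degree $d-1$.* Write $F=\sum_{j=0}^dF_j$, with $F_j$ homogeneous of degree $j$. Euler's identity gives $\nabla^2F_j(z)\,z=(j-1)\nabla F_j(z)$. Therefore the map

$$G(z):=\nabla F(z)-\frac{\nabla^2F(z)\,z}{d-2}=\sum_{j=1}^d\frac{d-1-j}{d-2}\,\nabla F_j(z) \tag{3.7}$$

does not involve $F_{d-1}$. By (3.4) and (3.6),

$$|b_U-G(z^*)|\le9K^4\rho^2. \tag{3.8}$$

*Step 3: Counting.* We count the possible pairs $(G,z^*)$ as $F$ varies. Each coefficient of $F$ is an integer with at most $2K+1\le K^2$ possible values. The part $F_d$ is the same for all restrictions, because a monomial of $E$ that contains $d$ variables from $U$ contains no other variable.

It follows that $G$ is determined by the coefficients of degree at most $d-2$. So there are at most $K^{2(k+1)^{d-2}}$ possibilities for $G$.

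The vertex $z^*$ is the unique solution of $k$ affine equations that are active in (3.5). Each is either one of the $2k$ walls of the cell, or an equation $A_{ij}=\pm3K^3\rho^2$. An equation of the second kind is determined by $i$, $j$, the sign, and the polynomial $\partial_i\partial_jF$. The part of this polynomial of degree $d-2$ is fixed, and it has at most $(k+1)^{d-3}$ other coefficients. Hence each equation can be chosen in at most

$$3k^2K^{2(k+1)^{d-3}}\le K^{1+2(k+1)^{d-3}}$$

ways. The number of pairs $(G,z^*)$ is thus at most $K$ raised to the power

$$k+2k(k+1)^{d-3}+2(k+1)^{d-2}\le(1+2^{d-2}+2^{d-1})k^{d-2}\le2^dk^{d-2}.$$

Together with (3.8), this gives the second covering. ∎

*Proof of Theorem 3.1:* The smaller of two positive numbers is at most any weighted geometric mean of them. So, for every $k\ge1$,

$$\min\Big\{\frac nk,\ 2^dk^{d-3}\log K\Big\}\le\Big(\frac nk\Big)^{\frac{d-3}{d-2}}\big(2^dk^{d-3}\log K\big)^{\frac1{d-2}}\le\Phi. \tag{3.9}$$

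Choose $q=\lceil18K^52^\Phi/(\epsilon\eta)\rceil$. Then $2q^4\le\lambda_0$. By (3.3) and (3.9), the probability that $b_U\in\mathcal B_U$ is at most $\tau^k$, where

$$\tau=\frac{9K^42^\Phi}{q\epsilon}\le\frac\eta{2n}.$$

The probability that this occurs for some nonempty $U$ is therefore at most $(1+\tau)^n-1\le e^{\eta/2}-1\le\eta$.

Suppose that it occurs for no $U$. Let $\lambda\ge\lambda_0$, and let $x$ be a weakly stable equilibrium. By Proposition 2.2, no neuron is undecided. Thus $|x-e|<\rho^2\le K^{-10}$ for some corner $e$. If $e_i=1$, then $u_i=b_i-\partial_iE(x)>0$, and so

$$\partial_iE(e)<\tfrac12+K^2\rho^2<1.$$

Since $\partial_iE(e)$ is an integer, it is nonpositive. The case $e_i=0$ is symmetric. Hence $e$ satisfies (2.2). Adequacy now follows from Proposition 2.1. ∎

## IV. Necessity of a High Gain

To prove Theorem 3.2, we construct a family of parallel faces, all nearly flat at the same point, whose gradients there approximate every possible bias.

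*Definition 4.1:* A *digit system* with parameters $(\nu,J,R,\zeta)$, where $R\ge1$, consists of a point $\bar z\in[1/6,5/6]^\nu$ with $\bar z_1\in[1/3,2/3]$, together with polynomials $Q_1,\dots,Q_J\in\mathcal P(\nu,d-1,R)$, such that:

1. $|Q_j(\bar z)|\le R$ for all $j$.
2. For every $\gamma\in[-3,3]^\nu$, the sum $F$ of some subset of the $Q_j$ satisfies

$$|\nabla F(\bar z)-\gamma|\le\zeta,\qquad|\nabla^2F(\bar z)|\le\zeta. \tag{4.1}$$

*Proposition 4.1:* Let $n$ be sufficiently large in terms of $d$, and suppose there is a digit system with $2(\nu+2J)\le n$. Put $K=36R(n+1)^d$. Then some $E\in\mathcal P(n,d,36R)$ satisfies the conclusion of Theorem 3.2 with

$$\lambda^*=(4K^3\zeta)^{-1/2}. \tag{4.2}$$

*Proof:* Use $\nu$ neurons $z_i$, and $J$ pairs of *selector* neurons $\xi_j,\xi_j'$. Divide the remaining neurons into two groups of *witnesses* $w_l$ and $w_l'$, each of size at least $\lfloor n/4\rfloor$. With $L=6R$, define

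$$E=\sum_{j=1}^J\Big[\xi_jQ_j(z)+L(\xi_j+\xi_j'-2\xi_j\xi_j')\Big]+L(6z_1-1)\sum_lw_l+L(5-6z_1)\sum_lw_l'. \tag{4.3}$$

Then $E\in\mathcal P(n,d,36R)$. At any corner, the derivative of $E$ with respect to each witness in one of the two groups is $-L$. Thus, at every local minimum, a whole group of witnesses equals one. It suffices to find an exponentially stable equilibrium at which all the witnesses are below $1/2$.

Fix $b\in[-1,1]^n$ and $\lambda\in[n,\lambda^*]$. For the $z$-neurons, put $\bar u_i=g^{-1}(\bar z_i)/\lambda$ and $\gamma_i=b_i-\bar u_i$. Since $|\bar u_i|\le\ln5$, we have $|\gamma|\le3$. Choose a subset as in (4.1).

Let $\hat x$ be the point with $z=\bar z$, with $\xi_j=\xi_j'=1$ for $j$ in the subset, and with all other coordinates zero. On the face containing $\hat x$ in which $z$ is free, $E$ equals $F$. Put

$$\delta=\lambda^{-2}K^{-3},\qquad\mu=(\lambda K)^{-6}.$$

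By (4.2), $\zeta\le\delta/4$.

*Existence.* Consider the box in $u$-space defined by

$$|u_i-\bar u_i|\le\delta\ \text{ for the $z$-neurons},\qquad L/2\le(2\hat x_j-1)u_j\le4L\ \text{ for the others}.$$

On this box $|z-\bar z|\le\lambda\delta$. For the other neurons, $|x_j-\hat x_j|\le e^{-3R\lambda}\le\mu$, because $R\lambda\ge n$ and $n$ is large. Consequently every partial derivative of $E$ differs from its value at $\hat x$ by at most

$$nK\lambda\delta=\frac n{\lambda K^2}\le1. \tag{4.4}$$

We claim that $\Gamma(u)=b-\nabla E(x)$ maps the box into itself. For a selector or a witness, $-\partial_jE(\hat x)$ has the sign of $2\hat x_j-1$, and its magnitude is between $L-R$ and $3L$. By (4.4),

$$L/2\le L-R-2\le(2\hat x_j-1)\Gamma_j(u)\le3L+2\le4L.$$

For a $z$-neuron, first round the other neurons and then expand $\nabla F$ about $\bar z$. This gives

$$|\Gamma_i(u)-\bar u_i|\le nK\mu+\zeta+n\zeta\lambda\delta+n^2K\lambda^2\delta^2\le\delta,$$

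since each of the four terms is at most $\delta/4$. By Brouwer's theorem $\Gamma$ has a fixed point in the box, and this is an equilibrium of (1.1).

*Stability.* Consider the entries of $S^{1/2}HS^{1/2}$ at this equilibrium. By (4.1) and (4.4), an entry between two $z$-neurons has magnitude at most $\lambda\zeta+nK^{-2}$. Any other entry involves a neuron with $s_j\le\lambda\mu$, and so has magnitude at most $K\lambda\sqrt\mu$. Both bounds are below $1/(2n)$. Hence all eigenvalues of (2.3) are at most $-1/2$, and the equilibrium is exponentially stable. Its witnesses are at most $\mu$. ∎

For quartic objective functions, a digit system can be written down explicitly.

*Proposition 4.2:* For $d=4$ and each integer $k\ge1$, there is a digit system with

$$\nu=6k,\qquad J=12k(k+1),\qquad R=6,\qquad\zeta=12\cdot2^{-k}.$$

*Proof:* Use three chains of variables $z_{c,j},z_{c,j}'$, where $c=1,2,3$ and $j=1,\dots,k$. Let

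$$\bar z_{c,j}'=\tfrac13,\qquad\bar z_{c,j}=\tfrac13+2^{-j},$$

and list a primed variable first. Put $y_{c,j}=z_{c,j}-z_{c,j}'$ and $y_{c,0}=1$. The $6k$ affine forms

$$\ell_{c,j}=2y_{c,j}-y_{c,j-1},\qquad\ell_{c,j}'=3z_{c,j}'-1$$

vanish at $\bar z$. For each $c$, call the other two chains $c'$ and $c''$, and define

$$B_{c,t}=2y_{c',t}-\sum_{i=1}^ty_{c'',t-i}\,\ell_{c',i},\qquad0\le t\le k. \tag{4.5}$$

Its coefficients have magnitude at most two, and $B_{c,t}(\bar z)=2^{1-t}$.

Moreover, $\nabla B_{c,t}(\bar z)=0$. The derivatives in chain $c''$ vanish because the $\ell_{c',i}$ do. The derivative with respect to $y_{c',i}$ is $-2\cdot2^{i-t}+2^{i+1-t}=0$ for $1\le i<t$, and it is $2-2=0$ for $i=t$.

Let the $Q$'s be all the products $\pm\ell B_{c,t}$, where $\ell$ is one of the forms of chain $c$. They are multilinear, of degree at most three, with coefficients of magnitude at most six. At $\bar z$, such a product has value zero, gradient $\pm2^{1-t}\nabla\ell$, and Hessian exactly zero.

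Finally, we have

$$\nabla z_{c,j}'=\tfrac13\nabla\ell_{c,j}',\qquad\nabla z_{c,j}=\tfrac13\nabla\ell_{c,j}'+\sum_{i\le j}2^{i-j-1}\nabla\ell_{c,i}.$$

So every $\gamma\in[-3,3]^\nu$ is a linear combination of the gradients of the forms, with coefficients of magnitude at most three. Truncating the binary expansion of each coefficient selects a subset of the $Q$'s. The error is at most $2^{1-k}$ in each coefficient, and hence at most $(2+1+3)2^{1-k}$ in each coordinate. ∎

The construction above obtains about $k$ digits from $O(k)$ variables. The next result shows that each additional unit of degree multiplies the number of digits by $k$. It is proved in Appendix A.

*Proposition 4.3:* For each $m\ge1$ there is a positive integer $C$ with the following property. Let $k,W\ge2$ be integers, and put $\theta=1/W$, $N=k^m$ and $\nu=3km(m+2)$. Then there is a point $p\in(0,\theta]^\nu$ such that, for each unit coordinate vector $e_v$ and each integer $\sigma\ge0$, some multilinear polynomial $P$ of degree at most $m+2$ satisfies:

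1. $W^2P$ has integer coefficients, and the magnitudes of the coefficients of $P$ sum to at most $k^C$.
2. $|\nabla P(p)-\theta^\sigma e_v|\le k^C\theta^N$ and $|\nabla^2P(p)|\le k^C\theta^N$.

*Proof of Theorem 3.2:* For case 1, use Proposition 4.2 with $k=\lfloor\sqrt n/8\rfloor$. For large $n$, we have $2(\nu+2J)=48k^2+60k\le n$. Proposition 4.1 gives $E\in\mathcal P(n,4,216)$, and the bound (4.2) equals $(48K^3)^{-1/2}2^{k/2}$. This exceeds $2^{\sqrt n/17}$ for large $n$.

For case 2, let $m=d-3$, take $C$ from Proposition 4.3, and put $A=54m(m+2)$ and $a_d=4(C+d+2)$. Choose

$$\omega=\min\Big\{\Big\lfloor\frac{\log M}4\Big\rfloor,\Big\lfloor\frac n{40^{m+1}A}\Big\rfloor\Big\},\qquad W=2^\omega,\qquad k=\Big\lfloor\Big(\frac n{A\omega}\Big)^{1/(m+1)}\Big\rfloor.$$

For large $n$, we then have

$$40\le k\le n,\qquad n^{C+d+1}\le W,\qquad W^4\le M. \tag{4.6}$$

Let $\bar z_v=(1+p_v)/2$, which lies in $[1/2,2/3]$. For each $v$ and each $t=0,\dots,\omega N$, take $P$ from Proposition 4.3 with $\sigma=2+\lceil t/\omega\rceil$, and define

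$$Q_{v,t}(z)=2^{\omega\sigma-t}P(2z-\mathbf 1).$$

The factor $2^{\omega\sigma-t}$ is a multiple of $W^2$ and is less than $W^3$. Hence $Q_{v,t}$ has degree at most $d-1$, and integer coefficients whose magnitudes sum to at most $R=3^{m+2}k^CW^3$. At $\bar z$, its gradient is $2^{1-t}e_v$ and its Hessian is zero, up to errors of at most $4k^CW^3\theta^N$.

By binary expansion, the polynomials $\pm Q_{v,t}$ form a digit system with

$$J=2\nu(\omega N+1),\qquad\zeta=(2+4Jk^CW^3)\theta^N.$$

It fits into the network, since $2(\nu+2J)\le18\nu\omega N=A\omega k^{m+1}\le n$. By (4.6), for large $n$,

$$36R\le W^4\le M,\qquad 36R(n+1)^d\le W^5,\qquad\zeta\le W^{4-N}.$$

As $N\ge40$, the bound (4.2) is at least $W^{(N-20)/2}\ge W^{N/4}$. Its logarithm is thus at least $\omega k^m/4$, which is at least a constant times $n^{m/(m+1)}\omega^{1/(m+1)}$. Finally, $\omega$ is at least a constant times $\log M$, because $\log M\le n$. All these constants depend only on $d$. ∎

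## V. Connections to Satisfiability

Satisfiability is one of the applications that motivate [3]. Given a list of clauses, let $E$ be the multilinear polynomial that counts the violated ones. Its degree is at most the length of the longest clause.

*Corollary 5.1:* For lists of clauses with at most three literals, every gain above a fixed polynomial in the numbers of variables and clauses is adequate for at least half of the biases in $[-1/2,1/2]^n$. On the other hand, for large $n$ there are lists of $O(n^4)$ clauses with at most four literals, repetitions being allowed, for which no gain in $[n,2^{\sqrt n/17}]$ is adequate for any bias in $[-1,1]^n$.

*Proof:* The polynomial of a single clause has coefficients in $\{0,\pm1\}$. So the first statement follows from Theorem 3.1, with $M$ equal to the number of clauses.

For the second statement, take $E\in\mathcal P(n,4,216)$ from Theorem 3.2. A monomial in $j$ variables is the polynomial of one clause on those variables. Its negative equals $-1$ plus the sum of the polynomials of the other $2^j-1$ clauses on them. Thus, up to an additive constant, $E$ counts the violated clauses in a list of the stated size. The constant does not affect (1.1). ∎

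## VI. Conclusions

We have quantified the gain needed by the network of [3], for logistic neurons and integer objective functions of fixed degree. A polynomial gain suffices up to degree three. From degree four onward it does not, even for bounded coefficients. When the coefficient bound lies between a suitable power of $n$ and $2^n$, the logarithm of the required gain has been determined up to a constant factor for every $d\ge4$.

Several limitations should be noted. The constants, including the degree of the polynomial for $d=3$, have not been optimized. For bounded coefficients and $d=4$, the two bounds on $\log\Lambda$ differ by a factor of order $\sqrt{\log n}$, and for bounded coefficients and $d\ge5$ the gap is larger. Finally, the results concern where trajectories end, and not how long they take to get there.

## Appendix A. Polynomials with Prescribed Gradient and Small Hessian

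Here we prove Proposition 4.3. Put $r=m+2$. The variables are $y_{c,a,j}$, with *block* $c\in\{1,\dots,r\}$, *level* $a\in\{0,\dots,m-1\}$, and *index* $j\in\{1,\dots,3k\}$. Define

$$\theta_a=\theta^{k^a},\qquad p_{c,a,j}=\theta_a^j,\qquad h_{c,a,j}=y_{c,a,j}-p_{c,a,j},$$

with the conventions $y_{c,a,0}=1$ and $h_{c,a,0}=0$. Write $P\equiv P'$ if two polynomials have the same gradient and the same Hessian at $p$.

An *elementary polynomial* is a product of at most one variable $y$ from each block, multiplied by $\pm1$, $\pm\theta$ or $\pm\theta^2$. A *term* is an expression $\pm\theta^\sigma h$ or $\pm\theta^\sigma hh'$, where $\sigma\ge0$ is an integer and $h,h'$ belong to different blocks. A term is *negligible* if $\sigma\ge N$.

*Proposition A.1:* There is a positive integer $C$, depending only on $m$, such that every term is congruent to a sum of at most $k^C$ elementary polynomials and negligible terms.

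Proposition 4.3 follows by applying this to $\theta^\sigma h_v$, and letting $P$ be the sum of the elementary polynomials.

*Proof:* Give a quadratic term with levels $a\le a'$ the *type* $(a,a')$. Give a linear term of level $a$ the type $(a,m)$. Order the types lexicographically. We show that each term is congruent to a sum of $O(k^2)$ elementary polynomials, negligible terms, and terms of earlier type. Here and below, constants depend only on $m$. Since the number of types is bounded and $k\ge2$, the result then follows by induction on the type.

*Step 1: Differences.* For $j\ge1$, put

$$\Delta_{c,a,j}=y_{c,a,j}-\theta_ay_{c,a,j-1}=h_{c,a,j}-\theta_ah_{c,a,j-1}.$$

Then $h_{c,a,j}=\sum_{i=1}^j\theta_a^{j-i}\Delta_{c,a,i}$. So every term is a sum of at most $9k^2$ expressions $\pm\theta^\sigma\Delta$ or $\pm\theta^\sigma\Delta\Delta'$, with the same blocks and levels as the term. It suffices to reduce each such expression using a bounded number of summands.

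If $\sigma\ge N$, the expression is a sum of at most four negligible terms. Suppose therefore that $\sigma<N$, and write $\sigma=\sum_{i=0}^{m-1}\sigma_ik^i$ with $0\le\sigma_i<k$.

*Step 2: Digits and carries.* Since $r=m+2$, we can choose distinct blocks $c_0,\dots,c_{m-1}$ that do not occur in the expression. Put

$$Z=\prod_{i=0}^{m-1}y_{c_i,i,\sigma_i},\qquad\text{so that}\qquad Z(p)=\theta^\sigma.$$

We define operations $T_a$ on scalar multiples of such products. The operation $T_0$ is multiplication by $\theta$. For $a\ge1$, the operation $T_a$ increases the index of the factor of level $a-1$ by $k$. At most two operations will be applied, so all indices stay below $3k$.

Let $Z'$ be either $Z$ or the result of applying one operation to $Z$. Clearly $T_0Z'-\theta_0Z'=0$. For $a\ge1$, let $i$ be the index of the factor of level $a-1$ in $Z'$. Since $\theta_{a-1}^k=\theta_a$,

$$T_aZ'-\theta_aZ'=\big(h_{c_{a-1},a-1,i+k}-\theta_ah_{c_{a-1},a-1,i}\big)\times(\text{the other factors of }Z'). \tag{A.1}$$

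Multiply (A.1) by at most one variable $y$ from each unused block, and substitute $y=p+h$. Every coordinate of $p$ is a power of $\theta$. So the result is congruent to a sum of boundedly many terms, each containing a variable of level $a-1$. All these terms precede every type of the form $(a,\cdot)$.

*Step 3: Linear expressions.* Write $\Delta=Y-\theta_aY_-$, where $Y=y_{c,a,j}$ and $Y_-=y_{c,a,j-1}$. Then

$$YZ-Y_-T_aZ=\Delta Z-Y_-(T_aZ-\theta_aZ). \tag{A.2}$$

The left side is a sum of two elementary polynomials. By Step 2, the last product contributes only earlier terms. Also, $\Delta Z$ is congruent to $\theta^\sigma\Delta$ plus at most $2m$ quadratic terms, each containing a variable of level $a$. These precede the type $(a,m)$. Solving (A.2) for $\theta^\sigma\Delta$ gives the required reduction.

*Step 4: Quadratic expressions.* Let $\Delta$ be as above, and let $\Delta'=Y'-\theta_{a'}Y_-'$ have level $a'\ge a$. Put

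$$D=Y'Z-Y_-'T_{a'}Z,\qquad D^+=Y'T_aZ-Y_-'T_aT_{a'}Z.$$

Then

$$YD-Y_-D^+=\Delta\Delta'Z-\Delta Y_-'(T_{a'}Z-\theta_{a'}Z)-Y_-(D^+-\theta_aD). \tag{A.3}$$

The left side is a sum of four elementary polynomials. We treat the three products on the right in turn.

The first is congruent to $\theta^\sigma\Delta\Delta'$, because $\Delta$ and $\Delta'$ both vanish at $p$.

The second is zero if $a'=0$. Otherwise, by (A.1), it has two factors that vanish at $p$. It is then congruent to a sum of at most four quadratic terms with levels $a$ and $a'-1$. Their type is $(a,a'-1)$ if $a'>a$, and $(a-1,a)$ if $a'=a$. In either case it precedes $(a,a')$.

The third contributes only earlier terms, by Step 2 applied with $Z'=Z$ and with $Z'=T_{a'}Z$.

Solving (A.3) for $\theta^\sigma\Delta\Delta'$ completes the reduction. ∎

## Appendix B. An Open Problem

In the proof of Theorem 3.2, the selectors are placed in a state that encodes the bias. Nothing in the construction steers them there, and the basin of the spurious equilibrium may be extremely small.

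*Problem:* Suppose that $b$ is uniform on $[-1/2,1/2]^n$, that $x(0)$ is independent of $b$ and uniform on $(0,1)^n$, and that the network need only reach a local minimum with probability $1/2$. Does a gain polynomial in $n$ and $M$ then suffice for every $E\in\mathcal P(n,4,M)$?
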